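# A Lower Bound on On-line Learning with a Noisy Multiplicative Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sompolinsky-Barkai-Seung algorithm multiplies the learning rate by a factor computed from the current example, and its averaged dynamics predicts a learning curve of order $1/t$. We ask what remains of this prediction when the factor is still random at the optimal parameter. We treat all memoryless multiplicative rules with bounded Lipschitz updates on a compact convex subset of $\mathbf R^m$, for a total loss with quadratic growth.

If the update direction and the logarithm of the factor have a bounded joint density, the expected excess loss averaged over $T$ steps is at least of order $T^{-1/(m+2)}$. In every dimension we give an example which attains this bound up to a factor $\log T$. Under a weaker condition on the noise, the averaged excess loss of the original algorithm stays bounded away from zero. For its exponential version, under upper and lower density bounds, the exact order is $T^{-1/4}$ for $m=1$, $1/\log T$ for $m=2$, and constant for $m\ge3$.

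## 1 On-line Learning and Multiplicative Rules

Let $z_1,z_2,\dots$ be independent examples from a distribution $p$. Let $d(z;\theta)$ be the loss of a parameter $\theta$ in a compact convex set $\Theta\subset\mathbf R^m$. We assume that the total loss $D(\theta)=E\,d(z;\theta)$ takes its minimum $D_*$ at $\theta_*$, and that

$$c|\theta-\theta_*|^2\le D(\theta)-D_*\le C|\theta-\theta_*|^2,\qquad\theta\in\Theta. \tag{1}$$

Throughout, $c$ and $C$ are positive constants which may change from line to line. They may depend on the problem, the rule and the initial state, but not on time. We write $\asymp$ for equality up to such constants.

On-line learning with an optimally annealed rate is asymptotically as efficient as batch learning [6]. An annealed learner, however, reacts slowly when the target changes. For this reason Murata [6], following Sompolinsky, Barkai and Seung [9], studied the algorithm

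$$
\begin{aligned}
\theta_{t+1}&=\theta_t-\eta_tW(\theta_t)\nabla d(z_{t+1};\theta_t),\\
\eta_{t+1}&=\eta_t\bigl[1+\alpha\{\beta(d(z_{t+1};\theta_t)-D_*)-\eta_t\}\bigr],
\end{aligned}\tag{2}
$$

where $\alpha,\beta>0$ and $W$ is the inverse Hessian of $D$. The averaged continuous version of (2) has a solution whose rate and excess loss are both of order $1/t$. It also lets a small rate grow exponentially when the loss rises. As noted in [6], this calculation leaves out the randomness of the examples.

We keep the randomness, and we ask how well any rule of this form can learn.

**Definition 1.** A *multiplicative rule* is a recursion

$$
\begin{aligned}
\theta_{t+1}&=\theta_t-\eta_t\,g(z_{t+1};\theta_t),\\
\eta_{t+1}&=\min\{\bar\eta,\ \eta_t\exp a(z_{t+1};\theta_t,\eta_t)\},
\end{aligned}\tag{3}
$$

with fixed initial values $\theta_0\in\Theta$ and $0<\eta_0\le\bar\eta$.

The rule has no memory other than $(\theta_t,\eta_t)$. The direction $g$ need not be a gradient, and $z$ may be a small batch of examples. The functions $g$ and $a$ may even be designed with knowledge of $p$. We measure performance by the averaged learning curve

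$$\mathcal E_T=\frac1T\sum_{t=0}^{T}\bigl(E\,D(\theta_t)-D_*\bigr). \tag{4}$$

A learning curve of order $1/t$ would give $\mathcal E_T\asymp(\log T)/T$.

Write $g_*=g(z;\theta_*)$ and $a_*=a(z;\theta_*,0)$. We use the following conditions.

- **(A1)** The functions $g$ and $a$ are bounded and Lipschitz on $\Theta\times[0,\bar\eta]$, uniformly in $z$. On this set, $\theta-\eta g(z;\theta)\in\Theta$.
- **(A2)** The variable $a_*$ is not almost surely zero, and there is no vector $v$ with $g_*=v(1-e^{a_*})$ almost surely.
- **(A3)** The vector $(g(z;\theta),a(z;\theta,\eta))$ has a density on $\mathbf R^{m+1}$ which is bounded uniformly over $\Theta\times[0,\bar\eta]$.

Condition (A3) implies (A2). Examples are given in Section 3.2 and Appendix B.

The first half of (A2) is tied to the purpose of the algorithm. If $a_*=0$ almost surely under $p$, the same holds after a change to any distribution absolutely continuous with respect to $p$. The exponential growth rate of $\eta$ at $(\theta_*,0)$ then remains zero. Ordinary $1/t$-annealing, for which $a=-\log(1+\eta)$, is of this unresponsive kind. The second half of (A2) is automatic if the covariance of $g_*$ has rank at least two.

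The closest earlier work known to us is that of Plakhov and Cruz [8]. They study a one-dimensional procedure whose step is multiplied by one of two constants, according to whether successive observations agree in sign. On one side of a threshold it diverges. On the other side it converges, possibly to a point which is not a root. Related stagnation is known for step-size adaptation in noisy evolution strategies [3], and Zhang *et al.* [10] show that naive stochastic feedback for learning a step size can fail to converge.

Nguyen *et al.* [7] prove a lower bound of order $1/t$ for a class of step-size rules. Collins-Woodfin *et al.* [4] obtain learning curves of adaptive rates in a high-dimensional deterministic limit. We know of no earlier rate for critically tuned multiplicative rules, nor of a bound on their exponent in terms of the dimension.

Two ideas in our proofs are borrowed. With its coefficients frozen, (3) is a random walk on the affine group, whose critical case is studied in [1]. Powers whose exponent makes a moment equal to one are a classical tool for multiplicative processes [2, 5]. Here that exponent depends on the moving parameter, and it vanishes at the optimum.

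## 2 Asymptotic Behavior of Multiplicative Rules

When the rate is small, $\theta_t$ hardly moves and $\log\eta_t$ is close to a random walk with drift

$$\Lambda(\theta)=E\,a(z;\theta,0). \tag{5}$$

For a threshold $0<\underline\eta<\eta_0$, let

$$N_T=\sum_{t<T}P(\eta_t>\underline\eta)$$

be the expected number of steps with a large rate. Each such step has a fixed cost.

**Lemma 1.** *Under (A1) and (A2), for each threshold there is a constant $C$ such that $N_T\le CT\mathcal E_T$.*

We say that the rule *freezes* if, with positive probability, $\theta_t$ converges to a point other than $\theta_*$. In that case $\liminf\mathcal E_T>0$ by Fatou's lemma. To avoid freezing, a rule has to give up almost all downward drift of $\log\eta_t$.

**Lemma 2.** *Assume (A1) and $\Lambda(\theta_*)\ge0$, and suppose that the rule does not freeze. Let $E\,a(z;\theta,0)^2$ be bounded away from zero on a closed set $\Theta_1\subset\Theta$. Then there is $K>0$ with the following property for all small thresholds. Almost surely, whenever $\theta_t\in\Theta_1$ and $\eta_t\le\underline\eta$,*

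$$\Lambda(\theta_t)\ge-K\eta_t,\qquad E_t(Y_{t+1})\ge Y_t, \tag{6}$$

*where $Y_t=\log\eta_t+K\eta_t$ and $E_t$ is the expectation given $z_1,\dots,z_t$.*

The lemmas and theorems are proved in Appendix A.

### 2.1 General Noise

The first bound needs no density, so it also applies to discrete examples.

**Theorem 1.** *Under (A1) and (A2), $\mathcal E_T\ge cT^{-1/2}$ for all large $T$. If also $\Lambda(\theta_*)\ne0$, then $\liminf\mathcal E_T>0$.*

Thus no such rule has a $1/t$ learning curve. The averaged curve can tend to zero only if the rule is tuned exactly to $\Lambda(\theta_*)=0$.

### 2.2 Noise with a Density

Under (A3), lowering the rate does not concentrate the parameter. The reason is that, for each example, a step with a small rate nearly preserves volume in the coordinates $(\theta,y)$, where $y=\log\eta$. The next lemma shows that the small changes of volume do not accumulate.

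**Lemma 3.** *Assume (A1) and (A3). For every small threshold, the measure*

$$\sum_{t\le T}P\bigl((\theta_t,\log\eta_t)\in\cdot\ ,\ \eta_t\le\underline\eta\bigr)$$

*has a density at most $CN_T\exp\{c\Lambda_+(\theta)y\}$, where $\Lambda_+=\max(\Lambda,0)$.*

Define

$$I(\varepsilon,T)=\int_{\Theta\cap\{|\theta-\theta_*|\le\varepsilon\}}\frac{d\theta}{|\Lambda(\theta)|+T^{-1/2}}. \tag{7}$$

Our main result is the following.

**Theorem 2.** *Under (A1) and (A3), there is $c>0$ such that, for all large $T$ and all $0<\varepsilon\le1$,*

$$\mathcal E_T\ge\frac{c}{\varepsilon^{-2}+I(\varepsilon,T)}. \tag{8}$$

*In particular, every such rule satisfies*

$$\mathcal E_T\ge c\,T^{-1/(m+2)}. \tag{9}$$

Informally, the learner behaves like a random search. Each time the rate falls, the parameter comes to rest within $\varepsilon$ of $\theta_*$ with probability about $\varepsilon^m$. Even without upward drift, the rate then stays small for $T$ steps only with probability about $T^{-1/2}$. Hence about $\varepsilon^{-m}T^{1/2}$ trials are needed. Balancing their cost against $T\varepsilon^2$ gives the exponent in (9).

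For a converse we need the noise to reach the optimum.

- **(A4)** We have $\bar\eta\le1$, and for some $r>0$ the ball of radius $r$ about $\theta_*$ lies in $\Theta$. Uniformly over $\Theta\times[0,\bar\eta]$, the density in (A3) is bounded away from zero on $\{|g-(\theta-\theta_*)|\le r,\ |a|\le r\}$.

**Theorem 3.** *Assume (A1), (A3) and (A4). Suppose $\Lambda(\theta)\asymp|\theta-\theta_*|^k$ on $\Theta$, where $1\le k\le m+2$. Then, as $T\to\infty$,*

$$
\mathcal E_T\asymp
\begin{cases}
1&k<m,\\
1/\log T&k=m,\\
T^{-(k-m)/(2k)}&m<k<m+2.
\end{cases}\tag{10}
$$

*For $k=m+2$,*

$$cT^{-1/(m+2)}\le\mathcal E_T\le CT^{-1/(m+2)}\log T. \tag{11}$$

## 3 Adaptive Learning Rate Algorithms

### 3.1 Sompolinsky-Barkai-Seung Algorithm

Suppose that $d$ is Lipschitz in $\theta$ uniformly in $z$, that $|d-D_*|\le\Delta$, and that $\alpha\beta\Delta<1/2$. If $\eta_t\le\beta\Delta$, the factor in (2) is at least $1-2\alpha\beta\Delta>0$, and

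$$\beta\Delta-\eta_{t+1}\ge(\beta\Delta-\eta_t)(1-\alpha\eta_t)\ge0.$$

For $\eta_0\le\beta\Delta$, algorithm (2) is therefore exactly a multiplicative rule with $\bar\eta=\beta\Delta$.

**Corollary 4.** *In this setting, let $g=W\nabla d$ satisfy (A1), with $W(\theta_*)$ invertible. Suppose that $d(z;\theta_*)$ is not almost surely constant, and that $\nabla d(z;\theta_*)$ is not almost surely a fixed vector times $d(z;\theta_*)-D_*$. Then algorithm (2) has $\liminf\mathcal E_T>0$.*

Indeed, (A2) holds, and Jensen's inequality gives

$$\Lambda(\theta_*)=E\log\{1+\alpha\beta(d(z;\theta_*)-D_*)\}<0,$$

so Theorem 1 applies. The corollary does not exclude a long initial period of $1/t$ behavior. It also says nothing about noiseless problems.

### 3.2 Modified Algorithms

The negative drift is removed by the exponential update

$$\eta_{t+1}=\min\bigl\{\bar\eta,\ \eta_t\exp\bigl(\alpha\{\beta(d(z_{t+1};\theta_t)-D_*)-\eta_t\}\bigr)\bigr\}. \tag{12}$$

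Here $\Lambda=\alpha\beta(D-D_*)\asymp|\theta-\theta_*|^2$. Theorem 2 with $\varepsilon=1$ and Theorem 3 with $k=2$ show that this repair helps only in one or two dimensions.

**Corollary 5.** *Under (A1) and (A3), rule (12) has $\mathcal E_T$ at least of order*

$$T^{-1/4}\quad(m=1),\qquad 1/\log T\quad(m=2),\qquad 1\quad(m\ge3).$$

*If (A4) also holds, these orders are exact.*

All the conditions hold in the following problem. Let $z=(x,\zeta)$, where $x$ is uniform on the cube $\Theta=\theta_*+[-1,1]^m$ and $\zeta$ is independent and uniform on $[-2m-2,2m+2]$. Put

$$d(z;\theta)=\tfrac12|\theta-x|^2+\zeta,\qquad g=\nabla d=\theta-x,\qquad\bar\eta\le1. \tag{13}$$

Then $D-D_*=\frac12|\theta-\theta_*|^2$ and $D_*=m/6$. Each update of $\theta$ is a convex combination of points of $\Theta$. For rule (12) we have

$$\zeta=\frac{a}{\alpha\beta}+\frac\eta\beta+\frac m6-\frac{|g|^2}2,\qquad |g|^2\le4m,$$

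so $(g,a)$ has a constant density on its support. If $\bar\eta\le\beta$, this support contains the set in (A4) with $r=\min(1,\alpha\beta)$.

In the same problem, consider instead

$$a=\Bigl(d-\tfrac12|\nabla d|^2\Bigr)+\frac1m\sum_{i=1}^m\bigl(|\partial_id|-1\bigr)_+^{m+1}. \tag{14}$$

This rule uses only the observed loss and gradient, and not $\theta_*$. The first term equals $\zeta$. The second is a Lipschitz function of $g$ with values in $[0,1]$. Hence (A1), (A3) and (A4) hold, with $r=1$. Integration gives

$$\Lambda(\theta)=\frac1{2m(m+2)}\sum_{i=1}^m|\theta^i-\theta_*^i|^{m+2},$$

and Theorem 3 applies with $k=m+2$.

**Corollary 6.** *For every $m\ge1$, rule (14) on problem (13) satisfies (11). Hence the exponent $1/(m+2)$ in Theorem 2 cannot be improved.*

## 4 Conclusion

We have found the best exponent of the averaged learning curve for memoryless multiplicative rules satisfying (A1) and (A3). It is $1/(m+2)$, whereas the averaged dynamics of (2) predicts the exponent one in every dimension. A downward drift of the logarithmic rate risks stopping the parameter at a wrong point. Without such a drift, noise repeatedly brings the rate back to large values.

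A logarithmic gap remains in (11), and we have not determined the best exponent under (A2) alone. Rules with further memory, such as the running average of gradients in the second algorithm of [6], are outside Definition 1.

## A Proofs of Lemmas and Theorems

We take $\theta_*=0$ and write $y_t=\log\eta_t$ and $\underline y=\log\underline\eta$. Let $B\ge1$ bound $|g|$, $|a|$ and their Lipschitz constants. Except in Lemma 1, thresholds satisfy $\underline\eta e^B\le\min(1,\bar\eta)$, so the cap in (3) is inactive in a step from $\eta\le\underline\eta$. The pair $(\theta_t,\eta_t)$ is a Markov chain.

### A.1 Proof of Lemma 1

The function $|\theta|^2+E|\theta-\eta g(z;\theta)|^2$ is continuous on $\Theta\times[\underline\eta,\bar\eta]$. It is positive, because (A2) with $v=0$ shows that $g_*$ is not almost surely zero. By compactness,

$$E|\theta_t|^2+E|\theta_{t+1}|^2\ge cP(\eta_t>\underline\eta).$$

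Summing over $t<T$ and using (1) proves the lemma. □

### A.2 Proof of Lemma 2

We first prove a statement which uses only (A1).

**(F)** *For $\lambda>0$ and $0<\varepsilon\le\lambda/(4B)$ there is $\eta'>0$ with the following property. From any state with $\Lambda(\theta)\le-\lambda$ and $\eta\le\eta'$, the parameter converges to a point within $\varepsilon$ of $\theta$ with probability at least $1/2$.*

Let $S_t$ be the martingale obtained by summing the conditionally centered values of $a$. By Azuma's inequality and a union bound, there is $H=H(\lambda,B)$ such that, with probability at least $1/2$, $S_t\le H+\lambda t/4$ for all $t$.

While $|\theta_t-\theta|\le\varepsilon$ and $\eta_t\le\varepsilon$, the conditional mean of $a$ is at most $-\lambda/2$. Choose $\eta'$ so that $B\eta'e^H/(1-e^{-\lambda/4})\le\varepsilon$. On the above event, induction gives $\eta_t\le\eta'e^{H-\lambda t/4}$ for all $t$, and the total length of the path of $\theta_t$ is at most $\varepsilon$. This proves (F).

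Now let $\theta\in\Theta_1$ and $\Lambda(\theta)<0$. The negative part of $a(z;\theta,0)$ has mean at least

$$\tfrac12E|a(z;\theta,0)|\ge E\,a(z;\theta,0)^2/(2B).$$

Hence there is $b>0$, independent of $\theta$, such that $Z=\{z:a(z;\theta,0)\le-2b\}$ has positive probability.

Start from $(\theta,\eta)$ with $\eta\le\underline\eta$, and suppose that the next $n$ examples lie in $Z$. Put $K_1=B/(1-e^{-b})$. If $B(K_1+1)\underline\eta\le b$, induction gives

$$\eta_j\le\eta e^{-bj},\qquad|\theta_j-\theta|\le K_1\eta\qquad(j\le n).$$

If $\Lambda(\theta)<-2BK_1\eta$, it follows that $\Lambda(\theta_n)\le\Lambda(\theta)/2$. For large $n$, (F) then gives a positive probability of convergence to a point where $\Lambda<0$. This point is not $0$, since $\Lambda(0)\ge0$.

The rule does not freeze, so almost surely such states are never visited. This is the first inequality of (6), for any $K\ge2BK_1$.

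At the remaining states with $\theta_t\in\Theta_1$ and $\eta_t\le\underline\eta$, we have $E_ta\ge-C\eta_t$. For a small threshold,

$$E_t(e^a-1)\ge E_ta+\tfrac12e^{-B}E_ta^2\ge c.$$

Therefore $E_tY_{t+1}-Y_t\ge(-C+cK)\eta_t$, which is nonnegative for large $K$. □

### A.3 Proof of Theorem 1

Let $U=\{|\theta|\le\rho,\ \eta\le\rho\}$, with $\rho$ small. Let $N'_T$ be the expected number of times $t<T$ at which the state is outside $U$. Lemma 1 and Markov's inequality give

$$N'_T\le CT\mathcal E_T. \tag{15}$$

*Case $\Lambda(0)>0$.* The increment of $y_t$ has conditional mean at least $c$ on $U$, and it is always at least $-B$. Since $y_T\le\log\bar\eta$, we get $c(T-N'_T)-BN'_T\le C$. Hence $\liminf\mathcal E_T>0$.

*Case $\Lambda(0)<0$.* If the chain almost surely never enters $U$, then (15) suffices. It is therefore enough to show that the rule freezes from every state of $U$.

Choose $(g^\circ,a^\circ)$ in the support of $(g_*,a_*)$ with $a^\circ<0$, and put $v=g^\circ/(1-e^{a^\circ})$. By (A2), there is $\delta'>0$ such that $|g_*-v(1-e^{a_*})|>3\delta'$ with positive probability. One step changes $w=\theta/\eta-v$ into

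$$w'=e^{-a}\{w+v(1-e^a)-g\}.$$

If $|w|\le\delta'$ and $\rho$ is small, then $|w'|\ge\delta:=e^{-B}\delta'$ with positive probability. So, in at most one step, we reach with positive probability a state $(\theta,\eta)$ with $|\theta-\eta v|\ge\delta\eta$.

Choose $0<\gamma<|a^\circ|/4$ so small that the following holds. For all large $n$, and all sequences $(g_j,a_j)$ within $2\gamma$ of $(g^\circ,a^\circ)$,

$$\Bigl|\sum_{j=1}^ne^{a_1+\dots+a_{j-1}}g_j-v\Bigr|\le\delta/2. \tag{16}$$

This is possible because the series is dominated by a geometric series, and its sum is $v$ for the constant sequence.

With positive probability, the next $n$ examples have $(g_*,a_*)$ within $\gamma$ of $(g^\circ,a^\circ)$. For small $\rho$, induction shows that on this event the rate decreases geometrically, the state stays within $C\rho$ of $(0,0)$, and the actual values of $(g,a)$ stay within $2\gamma$ of $(g^\circ,a^\circ)$.

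By (16), $|\theta_n|\ge\delta\eta/2$. Also $\Lambda(\theta_n)\le\Lambda(0)/2$, and $\eta_n$ is arbitrarily small for large $n$. Statement (F) with $\varepsilon\le\delta\eta/4$ shows that the rule freezes.

*Case $\Lambda(0)=0$.* We may assume that the rule does not freeze. Apply Lemma 2 with $\Theta_1$ a small neighborhood of $0$ in $\Theta$. The process $Y_t$ is bounded above and has bounded increments. On $U$ its increment has nonnegative conditional mean. That increment is within $C\rho$ of $a_*$, so its conditional variance is at least $c$ for small $\rho$.

Let $S_T$ be the sum of the centered increments of $Y_t$ over the times $t<T$ spent in $U$. Then $S_T$ is at most $C$ plus $C$ times the number of steps outside $U$, and so

$$E(S_T)_+\le C+CN'_T.$$

If $N'_T\ge T/2$, (15) gives the assertion. Otherwise $ES_T^2\ge cT$, while bounded martingale increments give $ES_T^4\le CT^2$. By Hölder's inequality,

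$$2E(S_T)_+=E|S_T|\ge\frac{(ES_T^2)^{3/2}}{(ES_T^4)^{1/2}}\ge c\sqrt T.$$

Thus $N'_T\ge c\sqrt T$ for large $T$, and (15) completes the proof. □

### A.4 Proof of Lemma 3

Extend $g$ and $a$ to all $\theta\in\mathbf R^m$ through the nearest-point projection onto $\Theta$. This preserves their bounds and does not affect the chain. On $L=\mathbf R^m\times(-\infty,\underline y]$, one step is the map

$$F_z(\theta,y)=\bigl(\theta-e^yg(z;\theta),\ y+a(z;\theta,e^y)\bigr).$$

Statements about derivatives and densities below hold almost everywhere.

*Change of volume.* If two points of $L$ have the same image, their differences satisfy

$$|\delta\theta|\le C\underline\eta(|\delta\theta|+|\delta y|),\qquad|\delta y|\le C|\delta\theta|+C\underline\eta|\delta y|.$$

Hence $F_z$ is injective for a small threshold. Its Jacobian determinant is

$$J_z=\det\begin{pmatrix}I+O(\eta)&O(\eta)\\O(1)&1+O(\eta)\end{pmatrix}=1+O(\eta).$$

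Every $(\theta',y')$ with $y'\le\underline y-B$ has a preimage in $L$. To see this, apply Brouwer's theorem to $(\theta,y)\mapsto(\theta'+e^yg,\ y'-a)$ on the set $\{|\theta-\theta'|\le B\underline\eta,\ |y-y'|\le B\}$.

Let $\mathcal P$ send a density on $L$ to the density after one step, restricted to $L$. This operator is positive and does not increase mass. The change of variables formula for Lipschitz maps gives

$$\mathcal Pf(\theta,y)=E\bigl[(f/J_z)(F_z^{-1}(\theta,y))\,;\ (\theta,y)\in F_z(L)\bigr].$$

We compare it with

$$\mathcal P_0f(\theta,y)=Ef(\theta,\ y-a(z;\theta,0)).$$

The preimage of $(\theta,y)$, when it exists, is within $O(\eta)$ of $(\theta,y-a(z;\theta,0))$, where $\eta=e^y$.

Let $f$ be a finite sum of terms $\varphi(\theta)\eta^{\kappa(\theta)+s}$. Here each $s\ge0$ is constant, and the functions $\varphi$ and the common function $\kappa\ge0$ are bounded and Lipschitz. A displacement of size $O(\eta)$ changes such a term by $O(\eta^{\kappa+1}|\log\eta|)$. Hence

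$$\mathcal Pf=\mathcal P_0f+O(\eta^{\kappa+1}|\log\eta|)\qquad(y\le\underline y-B). \tag{17}$$

If $f\ge0$ for $y\le\underline y+B$, then (17) holds with $\le$ on all of $L$, since a missing preimage only removes a nonnegative term. The implied constant depends on $f$ only through its exponents, bounds and Lipschitz constants. It does not depend on the small threshold.

With $M(s,\theta)=E\,e^{-sa(z;\theta,0)}$, we also have

$$\mathcal P_0(\varphi\eta^{\kappa+s})=M(\kappa+s,\theta)\,\varphi\eta^{\kappa+s}. \tag{18}$$

*A supersolution.* Take $\kappa=\Lambda_+/B^2$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$M(\kappa,\theta)\le1-\kappa\Lambda+\kappa^2B^2=1.$$

Put $b_1=M(\kappa+\frac14,\theta)-1$ and $b_2=M(\kappa+\frac12,\theta)-1$. By (A3), $M(\cdot,\theta)$ is strictly convex. Since $M(0,\theta)=1$, the numbers $b_1$ and $b_2$ cannot both vanish. Compactness of $\Theta$ gives $b_1^2+b_2^2\ge c$.

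Define

$$h=\eta^\kappa\bigl(1-b_1\eta^{1/4}-b_2\eta^{1/2}\bigr).$$

For a small threshold, $0\le h\le2\eta^\kappa$ on $y\le\underline y+B$. By (17) and (18), on $L$,

$$h-\mathcal Ph\ge\eta^\kappa\bigl(b_1^2\eta^{1/4}+b_2^2\eta^{1/2}-C\eta|\log\eta|\bigr)\ge c\eta^{\kappa+1/2}.$$

Fix such a threshold, and let $L_0$ be the strip $\underline y-B<y\le\underline y$. Then $h-\mathcal Ph\ge c\mathbf 1_{L_0}$. Applying $\mathcal P^j$ and summing gives

$$\sum_{j\ge0}\mathcal P^j\mathbf 1_{L_0}\le Ce^{\kappa y}. \tag{19}$$

*Entrances.* A step from $\eta>\underline\eta$ which enters $L$ lands in $L_0$. By (A3), its density there is at most $C\underline\eta^{-m}$. The law of $(\theta_t,y_t)$ restricted to $L$ therefore has a density $\mu_t$, with $\mu_0=0$ and

$$\mu_{t+1}\le\mathcal P\mu_t+CP(\eta_t>\underline\eta)\mathbf 1_{L_0}.$$

Iterating and using (19), we obtain $\sum_{t\le T}\mu_t\le CN_Te^{\kappa y}$. □

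### A.5 Proof of Theorem 2

If $\Lambda(0)\ne0$, or if the rule freezes, then $\liminf\mathcal E_T>0$ and (8) follows. Otherwise Lemma 2 applies with $\Theta_1=\Theta$, by (A3) and compactness.

Put $X_t=\log\bar\eta+K\bar\eta-Y_t\ge0$. This process has bounded increments. It has nonpositive drift when $\eta_t\le\underline\eta$, and it is bounded when $\eta_t>\underline\eta$. Thus $E_tX_{t+1}^2\le X_t^2+C$, and so $Ey_t^2\le C(t+1)$. For a suitable constant $H$,

$$P(y_t\ge-H\sqrt T)\ge\tfrac12\qquad(t<T). \tag{20}$$

Sum (20) over $t<T$. States with $\eta_t>\underline\eta$ contribute at most $N_T$. States with $|\theta_t|>\varepsilon$ contribute at most $C\varepsilon^{-2}T\mathcal E_T$.

For the remaining states we integrate the density bound of Lemma 3, first over $y$ for fixed $\theta$.

- The integral of $e^{\kappa y}$ over $[-H\sqrt T,\underline y]$ is always at most $H\sqrt T$.
- If $\Lambda(\theta)>0$, it is at most $1/\kappa=B^2/\Lambda(\theta)$.
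- If $\Lambda(\theta)<0$, then by (6) only $y\ge\log(|\Lambda(\theta)|/K)$ carries mass. The integral over that range is at most $K/|\Lambda(\theta)|$.

In every case the relevant integral is at most $C/(|\Lambda(\theta)|+T^{-1/2})$. Therefore

$$T/2\le N_T+C\varepsilon^{-2}T\mathcal E_T+CN_TI(\varepsilon,T),$$

and Lemma 1 gives (8). Finally, $I(\varepsilon,T)\le C\varepsilon^m\sqrt T$, so the choice $\varepsilon=T^{-1/(2m+4)}$ gives (9). □

### A.6 Proof of Theorem 3

Let $I_T$ be $1$, $\log T$ or $T^{(k-m)/(2k)}$ according as $k<m$, $k=m$ or $k>m$. Polar coordinates give $I(\varepsilon,T)\asymp I_T$ for each fixed $\varepsilon>0$. The lower bounds follow from (8).

For the upper bounds we shall prove

$$N_{T+1}\le CT/I_T. \tag{21}$$

This suffices. Since $y_t\ge y_0-Bt$, Lemma 3 and (1) give

$$T\mathcal E_T\le CN_{T+1}\Bigl(1+\int_\Theta\frac{|\theta|^2\,d\theta}{|\theta|^k+1/T}\Bigr).$$

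The integral is bounded for $k<m+2$, and it is $O(\log T)$ for $k=m+2$.

*A subsolution.* Put $q=T/(T+1)$ and, for $s>0$,

$$\psi(s,\theta)=\frac{M(s,\theta)-1/q}{s}=-\int_0^1E(ae^{-s\tau a})\,d\tau-\frac1{sT},$$

where $a=a(z;\theta,0)$. The derivative of the first term with respect to $s$ is at least $\frac12E(a^2;a<0)$, which is at least $c$ by (A4). Hence

$$\partial_s\psi\ge c,\qquad\psi\ge-\Lambda+cs-\frac1{sT}.$$

Also $\psi\to-\infty$ as $s\to0$. So $\psi(\cdot,\theta)$ has a unique positive zero, which in this subsection we call $\kappa(\theta)$. It satisfies

$$\kappa\le C(\Lambda+T^{-1/2}),\qquad qM(\kappa,\theta)=1,\qquad qM(\kappa+\tfrac12,\theta)\ge1+c. \tag{22}$$

For bounded $s$, the function $\psi$ is Lipschitz in $\theta$ uniformly in $T$. Since $\partial_s\psi\ge c$, the same is true of $\kappa$.

Choose a Lipschitz function $\chi$ with values in $[-1,1]$, equal to $1$ for $|\theta|\le r/8$ and to $-1$ for $|\theta|\ge r/4$. Put

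$$\tilde f=\eta^\kappa(\chi+\eta^{1/2}),\qquad f=\max(\tilde f,0)\quad\text{on }L.$$

By (17), (18) and (22), for $y\le\underline y-B$,

$$q\mathcal Pf\ge q\mathcal P\tilde f\ge\tilde f+\eta^\kappa\bigl(c\eta^{1/2}-C\eta|\log\eta|\bigr)\ge\tilde f,$$

provided the threshold is small. Its choice does not depend on $T$. Since also $\mathcal Pf\ge0$, we have on all of $L$

$$f\le q\mathcal Pf+2\cdot\mathbf 1_S,\qquad S=L_0\cap\{|\theta|\le r/4\}.$$

The function $f$ is integrable, because $\kappa$ is positive and continuous and $f=0$ for $|\theta|\ge r/4$. Iterating the last inequality and integrating, we get

$$2\sum_{j\ge0}q^j\int\mathcal P^j\mathbf 1_S\ \ge\int f\ \ge\ c\int_{|\theta|\le r/8}\frac{d\theta}{\kappa(\theta)}\ \ge\ cI_T. \tag{23}$$

*Reaching $S$.* We claim that, for some fixed $n$, the $n$-step law from any state with $\eta>\underline\eta$ dominates $c$ times Lebesgue measure on $S$. Given a target in $S$, construct a path by the following choices of $(g,a)$.

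1. Use $(\theta,-r/2)$ once, to move away from the cap.
2. Use $(\theta,0)$ until $|\theta|\le r/4$.
3. Move along a segment to the target parameter, with $|g|\le r/4$ and $a=0$.
4. Move monotonically to the target value of $y$, with $g=0$ and $|a|\le r/2$.

The rate stays in a fixed compact subinterval of $(0,\bar\eta]$, and it is bounded away from $\bar\eta$ after the first step. The length of the path is therefore uniformly bounded. We pad it to a common length $n$ with steps $(0,0)$.

Every step has $|g-\theta|\le r/2$ and $|a|\le r/2$. By (A4), the transition density is at least $c$ between neighborhoods, of a fixed small radius, of consecutive points on the path. Integrating over the intermediate neighborhoods proves the claim.

*Counting.* For $s\ge t+n$, let $A_{t,s}$ be the event that $\eta_t>\underline\eta$ and that $\eta_i\le\underline\eta$ for all $t+n\le i\le s$. By the claim and the Markov property,

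$$P(A_{t,t+n+j})\ge cP(\eta_t>\underline\eta)\int\mathcal P^j\mathbf 1_S.$$

For fixed $s$, at most $n$ of the events $A_{t,s}$ occur. Indeed, if $t^*\le s$ is the last time with a rate above the threshold, then $A_{t,s}$ implies $t\le t^*<t+n$.

Multiplying by $q^s$, summing over $t$ and $s$, and using (23), we obtain

$$n(T+1)=n\sum_{s\ge0}q^s\ge c\,q^nI_T\sum_{t\ge0}q^tP(\eta_t>\underline\eta).$$

Since $q^n\ge2^{-n}$ and $q^t\ge e^{-1}$ for $t\le T$, this proves (21). □

## B Density Condition in Regularized Regression

Let each $z$ consist of $n\ge m+2$ independent input-output pairs $(x_i,o_i)\in\mathbf R^m\times\mathbf R$, drawn from a bounded density with bounded support. For $\lambda>0$ put

$$d(z;\theta)=\frac12\sum_{i=1}^n\epsilon_i^2+\lambda|\theta|^2,\qquad\epsilon_i=\theta^Tx_i-o_i,\qquad g=\nabla d.$$

The total loss is a positive definite quadratic, so (1) holds. For small $\bar\eta$,

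$$|\theta-\eta g|\le(1-2\lambda\eta)|\theta|+C\eta.$$

Hence a large ball $\Theta$ is invariant, and rule (12) satisfies (A1).

Uniformly in $\theta\in\Theta$, the joint density of the $(x_i,\epsilon_i)$ is bounded and has bounded support. It is therefore at most a constant times the standard Gaussian density. Under that Gaussian law, $s=\sum\epsilon_i^2$ has the $\chi^2_n$ distribution, and $\sum\epsilon_ix_i$ given $s$ is $N(0,sI)$. The joint density of these two quantities is at most

$$Cs^{(n-m-2)/2}e^{-s/2}\le C.$$

For rule (12), the vector $(g,a)$ is an affine image of $(\sum\epsilon_ix_i,s)$ with constant nonzero determinant. Thus (A3) holds, and the lower bounds of Corollary 5 apply.
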